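\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\title{Krylov Depth Determines the Query Exponent at Fixed Accuracy:\\
Sublinear Algorithms for Smallest Intersecting Balls of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

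\begin{document}
\maketitle

\begin{abstract}
We ask how much of the input must be read to approximate the smallest ball intersecting $n$ ellipsoids in $\bR^d$, each given by a center and a dense covariance matrix. Fix the relative error $\eps$ and a bound $R$ on the ratio of a known diameter bound to the optimal radius. We approximate the radius in randomized time $\widetilde O(nd^{2-1/t})$ with $t=O(R/\sqrt\eps)$, and find a center in additional time $\widetilde O(d^2)$. For $R\ge6$ and small $\eps$, the factor $n$, the order of $t$ and the term $d^2$ are all necessary.

Behind these bounds is a general theorem. Take any continuous function of a fixed number of bounded vectors and spectrally bounded matrices that Krylov methods can approximate in a dimension-free number of rounds. Fix an accuracy outside an exceptional sequence tending to zero. If $t\ge1$ rounds are necessary and sufficient, then the randomized running time and the number of matrix entries that must be read are both $d^{2-1/t}$, up to logarithmic factors. The theorem also applies to quadratic forms of matrix functions and to games between a Euclidean ball and a product of second-order cones.
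\end{abstract}

\section{Introduction}

A \emph{smallest intersecting ball} (SIB) of a family of convex objects is a ball of minimum radius that meets each of them. Zheng and Tan~\cite{ZT} approximated it in high dimensions by solving a \emph{symmetric cone game} (SCG). Their algorithm reads the whole input in each of $O(R^2\eps^{-2}\log n)$ iterations, where $R$ is the ratio of the diameter to the optimal radius. Two special cases, polytope distance and smallest enclosing ball, have sublinear algorithms~\cite{CHW}. Zheng and Tan noted that those methods do not directly carry over to SCGs, and they proposed two directions for further work: faster convergence and sublinear running time.

Ellipsoids show the difficulty most clearly. A diameter bound controls the norm of each vertex of a polytope, and this is the quantity that existing sampling methods need. For an ellipsoid it controls only the \emph{spectral} norm of a $d\times d$ matrix. The width of a game over second-order cones is likewise a spectral bound. The standard variance estimates involve the squared Frobenius norm, which can be $d$ times the squared spectral norm, and the saving from sampling is then lost. Even two ellipsoids are of interest, since their distance underlies minimax classification with known means and covariances~\cite{LEBJ}.

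In this paper, we show that for such problems the two proposed directions are the same question. Let $t$ be the number of rounds of matrix--vector products that a Krylov method needs to reach a given accuracy. We prove that the cost of reaching that accuracy by reading individual entries is $d^{2-1/t}$, up to logarithmic factors. Each round saved lowers the exponent, and no adaptive randomized algorithm can lower it further.

\begin{table}[t]
\centering\small
\caption{The problems considered and their complexity at fixed accuracy}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & $t$ & With full products & This paper\\
\hline\hline
Any local function \S\ref{sec:pre} & its depth & $O(d^2)$ & $\widetilde\Theta(d^{2-1/t})$\\
$\la c,f(A)c\ra$, approximate degree $k\ge1$ \S\ref{sec:game} & $\lceil k/2\rceil$ & $O(d^2)$ & $\widetilde\Theta(d^{2-1/t})$\\
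Value of a second-order cone game$^\dag$ \S\ref{sec:game} & $\Theta(1/\eps)$ & $O(d^2)$~\cite{ZT} & $\widetilde O(d^{2-1/t})$\\
\hline
SIB of ellipsoids, radius$^\dag$ \S\ref{sec:sib} & $\Theta(R/\sqrt\eps)$ & $\widetilde O(nd^2)$~\cite{ZT} & $\widetilde O(nd^{2-1/t})$\\
SIB of ellipsoids, ball$^\dag$ \S\ref{sec:sib} & $\Theta(R/\sqrt\eps)$ & $\widetilde O(nd^2)$~\cite{ZT} & $\widetilde O(nd^{2-1/t}+d^2)$\\
\hline
\end{tabular}

\smallskip
\parbox{.95\linewidth}{\footnotesize Note: $\eps$ and $R$ are fixed, and tildes hide logarithmic factors. In the first three rows the data have norm at most one and the number of matrices is fixed. The first two rows exclude a sequence of values of $\eps$.

$^\dag$ For small $\eps$ (and $R\ge6$), a lower bound of the same form holds with $t$ smaller by an absolute constant factor.}
\end{table}

\medskip
{\bf\em Contributions.}
Theorem~\ref{thm:main} gives the exact exponent for every \emph{local} function, meaning a continuous function that Krylov methods approximate at a dimension-free rate. The upper bound rests on an estimator for a product of $2t$ matrices that samples only $t$ of the intermediate vectors. The lower bound turns any two instances that a Krylov method cannot distinguish into two distributions that an algorithm reading few entries cannot distinguish.

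For SIB of ellipsoids we determine the number of rounds up to a constant factor and obtain a running time nearly linear in $n$ (Theorems~\ref{thm:sib} and~\ref{thm:siblower}). The ellipsoids are given by their covariance matrices, which the algorithm of~\cite{ZT} obtains in a preprocessing step. To our knowledge, this is the first sublinear algorithm for the problem. Table~\ref{tab} lists the results. They concern fixed accuracy and growing dimension, and the hidden constants can be large.

\medskip
{\bf\em Related Work.}
Clarkson, Hazan and Woodruff~\cite{CHW} solved games between a simplex and a ball in sublinear time, and we use their inner-product estimator. Later methods for semidefinite programs and matrix games~\cite{GH,CJST} depend on Frobenius-type norms. Barakat et al.~\cite{BLLV} solved SCGs between two spectraplexes in $\widetilde O(1/\eps)$ iterations, each applying the full payoff map.

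Sparsifying a vector between matrix products is an established idea. It appears in fast randomized iteration~\cite{LW} and, in related forms, in classical simulations of quantum query algorithms~\cite{AA,BGGS}. Applied at every product, it gives the exponent $2-1/(2t)$ in our setting. We reach $2-1/t$ by combining it with precision sampling~\cite{AKO}.

Our lower bound builds on the study of Forrelation~\cite{AA,Tal,SSW,BS}. The planted distribution and its Hermite analysis are a block version of Tal's~\cite{Tal}. Lemma~\ref{lem:tree} is a finite-alphabet variant of the Fourier growth bound of Sherstov, Storozhenko and Wu~\cite{SSW}, proved by a martingale argument in the spirit of~\cite{GTW}. The hard instances in~\cite{Tal,SSW,BS} have correlation $2^{-O(t)}$. To preserve the accuracy of an arbitrary problem we need correlation arbitrarily close to one.

Krylov lower bounds go back to Nemirovsky~\cite{Nem92}, and Chewi et al.~\cite{Chewi} related them to general matrix--vector queries. Polynomial approximation also controls the sample exponents of Kong and Valiant~\cite{KV} for regression with random design, and the bounds of Montanaro and Shao~\cite{MS} for functions of sparse matrices. These works use different access models from ours, which is adaptive entry access to worst-case dense matrices.

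\medskip
{\bf\em Outline.}
Section~\ref{sec:pre} defines depth and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its two halves. Section~\ref{sec:game} treats matrix functions and games, and Section~\ref{sec:sib} treats SIB. Section~\ref{sec:disc} discusses the limits of the results.

\section{Krylov spaces and depth}\label{sec:pre}

We write $\bB$ for the closed Euclidean unit ball and $\|\cdot\|$ for the Euclidean or spectral norm. Algorithms run on a real RAM with random numbers, read a matrix entry in unit time, and succeed with probability at least $2/3$ on every input. Lower bounds count only the matrix entries read.

\subsection{Local functions}

An \emph{instance} in dimension $d$ is a tuple $\cI=(A_1,\dots,A_n;c_1,\dots,c_n)$ of symmetric $d\times d$ matrices with $0\preceq A_i\preceq I$ and vectors $c_i\in\bB$. For a word $w=(i_1,\dots,i_k)$ let $A_w=A_{i_1}\cdots A_{i_k}$ and $|w|=k$. The \emph{Krylov space} $\cK_t$ is the span of the vectors $A_wc_i$ with $|w|\le t$. The numbers
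\[
\la c_i,A_wc_j\ra\in[-1,1]
\]
are the \emph{moments} of degree $|w|$. We write $\cI\equiv_t\cI'$ if two instances, possibly of different dimensions, have the same moments of degree at most $2t$. These moments give exactly the inner products among the vectors that $t$ rounds of matrix--vector products can produce from the $c_i$.

Fix $n$, and let $F$ be a real function on the instances of all dimensions. The least worst-case error of a method that knows only these inner products is
\[
\omega_t=\omega_t(F)=\tfrac12\sup\big\{|F(\cI)-F(\cI')|:\cI\equiv_t\cI'\big\}.
\]
We call $F$ \emph{local} if it is continuous in each dimension and $\omega_t\to0$. A local function depends only on the moments, so it is unchanged by rotations and by padding with zero coordinates. Its \emph{depth} at accuracy $\eps$ is the least $t$ with $\omega_t<\eps$.

\begin{theorem}\label{thm:main}
Fix a local function $F$, an accuracy $\eps>0$ and an integer $t\ge1$.
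\begin{enumerate}
\item[$(i)$] If $\eps>\omega_t$, then $F$ can be estimated within $\eps$ in time $O(d^{2-1/t}\log^2d)$.
\item[$(ii)$] If $\eps<\omega_{t-1}$, then estimating $F$ within $\eps$ requires reading $\Omega(d^{2-1/t}/\log^2d)$ entries.
\end{enumerate}
The constants depend on $F$, $\eps$ and $t$. In particular, if $\eps\notin\{\omega_0,\omega_1,\dots\}$ and the depth is $t\ge1$, then both the time and the query complexity are $\widetilde\Theta(d^{2-1/t})$.
\end{theorem}

Both parts use the following robust form of the definition of $\omega_t$.

\begin{lemma}\label{lem:stable}
A local function $F$ is bounded. For all $t\ge0$ and $\eta>0$ there is $\delta>0$ such that $|F(\cI)-F(\cI')|\le2\omega_t+\eta$ whenever the moments of $\cI$ and $\cI'$ of degree at most $2t$ differ by at most $\delta$.
\end{lemma}

\begin{proof}
Choose $T\ge t$ with $4\omega_T<\eta$. Compressing the matrices of an instance to $\cK_T$ preserves the vectors $A_wc_i$ with $|w|\le T$. It therefore gives a $\equiv_T$-equivalent instance and changes $F$ by at most $2\omega_T$. After padding, all compressed instances lie in one dimension depending only on $n$ and $T$. The instances of that dimension form a compact set, so $F$ is bounded.

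If no $\delta$ works, take a counterexample pair for each $\delta=1/m$, compress both members, and pass to a convergent subsequence. The two limits are $\equiv_t$-equivalent. Their values differ by at least $2\omega_t+\eta-4\omega_T>2\omega_t$, a contradiction.
\end{proof}

\subsection{A pair of paths}

For lower bounds on depth we use a form of the classical tridiagonal example. For $q\ge1$, let $B^+$ be the $q\times q$ matrix with columns $(e_j-e_{j+1})/2$ for $j<q$ and last column $e_q/2$. Let $B^-$ be the same matrix with its last column set to zero. Put $c^\circ=e_1/(2\sqrt q)$.

\begin{lemma}\label{lem:path}
We have $\|B^\pm\|\le1$ and
\[
\min_{u\in\bB}\|c^\circ+B^+u\|=0,\qquad \min_{u\in\bB}\|c^\circ+B^-u\|\ge\frac1{2q}.
\]
The vectors $c^\circ,\ B^\top c^\circ,\ BB^\top c^\circ,\dots$ with at most $2q-2$ matrix factors are the same for $B=B^+$ and $B=B^-$.
\end{lemma}

\begin{proof}
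All absolute row and column sums are at most one, which gives the norm bound. The first minimum is attained at $u=-\mathbf1/\sqrt q$. The second bound follows from $\la\mathbf1,c^\circ+B^-u\ra=1/(2\sqrt q)$. For $j<q$, the two matrices agree on the span of $e_1,\dots,e_j$, and so do their transposes. The transposes preserve this span, and the matrices map it into the span of $e_1,\dots,e_{j+1}$. The last claim follows by induction.
\end{proof}

\section{Sublinear estimation of moments}\label{sec:upper}

In this section, we estimate $y^\top M_{2t}\cdots M_1x$ for matrices of norm at most one. Algorithm~\ref{alg} sparsifies every second intermediate vector. It is written as if the vector $f$ were available, and the main point of the proof is that $\hat f$ can be sampled without computing $f$.

\begin{algorithm}
\caption{Ideal estimator with parameter $1\le s<d$}\label{alg}
\begin{algorithmic}[1]
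\STATE Let $w_0=x$
\FOR{$j=1,\dots,t$}
\STATE If $w_{j-1}=0$, return $0$; otherwise let $f=M_{2j-1}w_{j-1}$
\FOR{$l=1,\dots,d$}
\STATE Let $p_l=\min\{1,\max\{s/d,\ sf_l^2/\|w_{j-1}\|^2\}\}$
\STATE Draw $U_l$ uniformly from $[0,1]$, and let $\hat f_l=f_l/p_l$ if $U_l\le p_l$ and $\hat f_l=0$ otherwise
\ENDFOR
\STATE Let $w_j=M_{2j}\hat f$
\ENDFOR
\RETURN $\la y,w_t\ra$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:moment}
Let $M_1,\dots,M_{2t}$ be $d\times d$ matrices of norm at most one, where $d\ge2$. Let $x,y\in\bB$ and $\delta\in(0,1]$. Then $y^\top M_{2t}\cdots M_1x$ can be estimated within $\delta$, with probability at least $3/4$, in time $O(t\,\delta^{-2/t}d^{2-1/t}\log^2(td))$.
\end{theorem}

\begin{proof}
Set $s=d\,(10t/(d\delta^2))^{1/t}$, so that $1\le s\le10\,\delta^{-2/t}d^{1-1/t}$. If $s\ge d$, exact multiplication is fast enough. Assume $s<d$.

\medskip
$(i)$ \emph{Error of the ideal estimator.}
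Given $w_{j-1}$, the coordinates $\hat f_l$ are independent, with mean $f_l$ and variance $f_l^2(1/p_l-1)\le\|w_{j-1}\|^2/s$. Moreover,
\[
\bE\big[\|w_j\|^2\mid w_{j-1}\big]\le\sum_lf_l^2/p_l\le(d/s)\|w_{j-1}\|^2 .
\]
The numbers $y^\top M_{2t}\cdots M_{2j+1}w_j$, for $j=0,\dots,t$, form a martingale from the desired value to the output. Its $j$-th increment is the inner product of $\hat f-f$ with a fixed vector of $\bB$. The increment thus has variance at most $\bE\|w_{j-1}\|^2/s\le(d/s)^j/d$. The total variance is at most $t(d/s)^t/d=\delta^2/10$, so the error exceeds $\delta$ with probability at most $0.1$.

\medskip
$(ii)$ \emph{Sampling $\hat f$.}
Consider one round, and rescale $w=w_{j-1}$ to unit length. Let $a$ be row $l$ of $M_{2j-1}$. If $k$ is drawn with probability $w(k)^2$, then $a(k)/w(k)$ has mean $f_l$ and second moment at most $\|a\|^2\le1$. After $O(d)$ preprocessing for the round, each such sample takes constant time.

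Draw $U_l$ first. If $U_l\le s/d$, read the whole row and compute $\hat f_l$ exactly. Otherwise put $\xi=\frac13\sqrt{U_l/s}$. A median of means of $O((s/U_l)\log(td))$ samples gives a number $\tilde f_l$ within $\xi$ of $f_l$, except with probability $1/(100td)$. If $|\tilde f_l|<2\xi$, set $\hat f_l=0$. If $|\tilde f_l|\ge2\xi$, read the whole row and compute $\hat f_l$ exactly.

With probability at least $0.99$, all estimates $\tilde f_l$ in all rounds are accurate. Then $|\tilde f_l|<2\xi$ implies $sf_l^2<U_l$, so the implementation agrees with Algorithm~\ref{alg}.

\medskip
$(iii)$ \emph{Running time.}
While the estimates are accurate, row $l$ is read in full only if $U_l\le\max\{s/d,9sf_l^2\}$. In the ideal process the expected number of such rows is at most $10s$ per round. The product $M_{2j}\hat f$ needs only the columns with these indices. The expected number of samples per round is
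\[
O\Big(d\log(td)\int_{s/d}^1\frac su\,du\Big)=O(sd\log^2(td)).
\]
Stop after $20$ times the resulting bound $O(tsd\log^2(td))$ on the expected work. The total failure probability is at most $0.1+0.01+0.05<1/4$.
\end{proof}

Shorter products are handled by inserting identity matrices. Taking the median of $O(\log(1/\gamma))$ runs reduces the failure probability to $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
Take $\delta$ from Lemma~\ref{lem:stable} with $\eta=\eps-\omega_t$. There are constantly many moments of degree at most $2t$. Estimate them by Theorem~\ref{thm:moment} and round to a fixed finite grid, with total error at most $\delta/2$ each. On the instances whose moments are within $\delta/2$ of a given grid point, $F$ ranges over an interval of length at most $2\omega_t+\eta<2\eps$. Return the midpoint of this interval, which is stored in a finite table independent of $d$.
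\end{proof}

\section{Lower bounds}\label{sec:lower}

The proof of Theorem~\ref{thm:main}$(ii)$ has three stages. We first bound the advantage of a decision tree in terms of correlations. We then show that a product of $2t-1$ orthogonal matrices is hard to evaluate, even when its value is close to $\pm1$. Finally, we use such a product to select between two given instances.

\subsection{Decision trees}

Let $\pi$ be a distribution of full support on a finite set $\cX$. Let $\bP_0=\pi^{\otimes m}$, and let $\bP$ be any distribution on $\cX^m$. For a partial assignment $\alpha$, viewed as a set of pairs $(l,a)$ with distinct $l\in[m]$, put
\[
\chi_{l,a}(X)=\frac{\mathbf1[X_l=a]}{\pi(a)}-1,\qquad
\chi_\alpha=\prod_{(l,a)\in\alpha}\chi_{l,a},\qquad
\beta_k=\max_{|\alpha|=k}|\bE_\bP\chi_\alpha|.
\]
A maximum over an empty set is taken to be zero.

\begin{lemma}\label{lem:tree}
Let $p=\max\{2,\ln(m|\cX|)\}$ and $\Lambda=\mathrm e^2p$. For a decision tree making at most $s\le m$ queries, the squared total variation distance between its outputs under $\bP$ and $\bP_0$ is at most $\sum_{k=1}^s\binom sk\Lambda^k\beta_k^2$.
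\end{lemma}

\begin{proof}
We may assume that exactly $s$ distinct coordinates are queried. Run the tree under $\bP_0$, and let $\tau_j$ be the partial assignment seen after $j$ queries. For each $\alpha$ define
\[
Z_j(\alpha)=\bE_{X\sim\bP}\Big[\chi_\alpha(X)\prod_{(l,a)\in\tau_j,\ l\notin\operatorname{dom}\alpha}\big(1+\chi_{l,a}(X)\big)\Big],
\]
a function of $\tau_j$. Then $Z_s(\varnothing)$ is the likelihood ratio of the transcript.

Suppose that the next query is $l$ and its answer is $a$. The increment $Z_{j+1}(\alpha)-Z_j(\alpha)$ is zero if $l\in\operatorname{dom}\alpha$, and equals $Z_j(\alpha\cup\{(l,a)\})$ otherwise. Since $\sum_a\pi(a)\chi_{l,a}=0$, the process $Z_j(\alpha)$ is a martingale.

Let $a_k(j)=\max_{|\alpha|=k}\|Z_j(\alpha)\|_{L^p}^2$. For $|\alpha|=k$, the absolute increment is at most the maximum of at most $m|\cX|$ fixed random variables $|Z_j(\alpha\cup\{(l,a)\})|$. Its squared $L^p$ norm is therefore at most $(m|\cX|)^{2/p}a_{k+1}(j)\le\mathrm e^2a_{k+1}(j)$. We use the inequality
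\[
\|Y+Y'\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|Y'\|_{L^p}^2,
\]
valid for $p\ge2$ whenever $\bE[Y'\mid Y]=0$~\cite{Rio}. It gives $a_k(j)\le\beta_k^2+\Lambda\sum_{j'<j}a_{k+1}(j')$. Induction on $j$ yields $a_k(j)\le\sum_{i\ge0}\binom ji\Lambda^i\beta_{k+i}^2$. Applying the inequality once more, to the martingale $Z_j(\varnothing)-1$, we obtain
\[
\|Z_s(\varnothing)-1\|_{L^p}^2\le\Lambda\sum_{j<s}a_1(j)\le\sum_{k=1}^s\binom sk\Lambda^k\beta_k^2 .
\]
The total variation distance is at most $\|Z_s(\varnothing)-1\|_{L^p}$.
\end{proof}

\subsection{Products of orthogonal matrices}

The \emph{advantage} of an algorithm on two input distributions is the absolute difference of its acceptance probabilities.

\begin{lemma}\label{lem:chain}
For all $t\ge1$ and $\eta>0$ there are an integer $b$ and a constant $\gamma>0$ with the following property. For all large $N$ there are a unit vector $\be\in\bR^{Nb}$ and distributions $\mu_+,\mu_-$ on tuples $(V_1,\dots,V_{2t-1})$ of orthogonal matrices such that
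\[
|\be^\top V_{2t-1}\cdots V_1\be\mp1|\le\eta\quad\text{almost surely under }\mu_\pm,
\]
and every algorithm reading at most $\gamma N^{2-1/t}/\log^2N$ entries has advantage at most $0.1$.
\end{lemma}

\begin{proof}
Throughout the proof, $C$ denotes constants that depend only on $t$ and $\eta$.

\medskip
$(i)$ \emph{Construction.}
Choose $b\ge2$ and $\eta'>0$ with $t(\eta'+\sqrt{8/b})\le\eta/100$. Partition the orthogonal group $O(b)$ into finitely many cells of positive Haar measure and diameter at most $\eta'$. Let $\cX$ contain one representative of each cell, and let $\pi$ assign to it the measure of that cell. View $\bR^{Nb}$ as $N$ blocks of size $b$, and let $\be=(e_1,\dots,e_1)/\sqrt N$.

Fix an orthogonal $Nb\times Nb$ matrix $H$ such that, for every $k\ge1$, each submatrix with at most $k$ block rows and at most $k$ block columns has norm at most
\[
\sigma_k=\min\{1,C\sqrt{k\log N/N}\}.
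\]
A Haar-random matrix has this property with positive probability. Indeed, for unit vectors $u,v$ we have $\Pr[|u^\top Hv|>z]\le2\exp(-Nbz^2/2)$. A union bound over $k\le N$, at most $N^{2k}$ submatrices, and $9^{2kb}$ pairs of points from $\frac14$-nets proves the claim.

Let $P_1,\dots,P_t$ be independent uniform permutations of the blocks. Given symbols $X_{j,l}\in\cX$ for $j\in[t]$ and $l\in[N]$, put
\[
V_{2j-1}=P_j\diag(X_{j,1},\dots,X_{j,N})\quad(j\le t),\qquad V_{2j}=H\quad(j<t).
\]
Under the null law $\bP_0$, the symbols have law $\pi$ and are independent of each other and of the permutations. Under the planted law $\bP_\pm$, take independent standard Gaussian vectors $g_1,\dots,g_{t-1}\in\bR^{Nb}$ and set
\[
h_0=\sqrt{Nb}\,\be,\qquad h_j=HP_jg_j\quad(1\le j<t),\qquad g_t=\pm h_0 .
\]
Conditionally independently, draw $O_{j,l}$ uniformly among the elements of $O(b)$ that send the direction of the block $h_{j-1,l}$ to that of $g_{j,l}$. Let $X_{j,l}$ be the representative of its cell.

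\medskip
$(ii)$ \emph{The planted value.}
We have $\|O_{j,l}h_{j-1,l}-g_{j,l}\|=\big|\|h_{j-1,l}\|-\|g_{j,l}\|\big|$. A standard Gaussian $g\in\bR^b$ satisfies $\bE(\|g\|-\sqrt b)^2\le2$, and the blocks of $h_0$ and $g_t$ have norm $\sqrt b$. Hence
\[
\bE\big\|\diag(X_{j,1},\dots,X_{j,N})h_{j-1}-g_j\big\|\le(\eta'+\sqrt{8/b})\sqrt{Nb}.
\]
All the matrices are orthogonal and $P_t\be=\be$, so summing over $j$ gives $\bE\|V_{2t-1}\cdots V_1\be\mp\be\|\le\eta/100$. The inequality in the lemma thus has probability at least $0.99$ under $\bP_\pm$. Define $\mu_\pm$ by conditioning on it.

\medskip
$(iii)$ \emph{Correlations.}
Let $t\ge2$ and condition on the permutations. We claim that, under either planted law,
\begin{equation}\label{eq:beta}
\beta_k\le C^k\sigma_k^{k(1-1/t)} .
\end{equation}
Let $\alpha$ assign the symbols $X_{j,l}$ with $l\in L_j$, where $k_j=|L_j|$ and $\sum_jk_j=k$. Conditional on the Gaussian vectors, the factor of $\chi_\alpha$ at $(j,l)$ has expectation $\psi_{j,l}(h_{j-1,l},g_{j,l})$ for a function with $|\psi_{j,l}|\le C$. If one argument is a fixed nonzero vector and the other is standard Gaussian, then $O_{j,l}$ is Haar distributed. So $\psi_{j,l}$ has Gaussian mean zero in each argument separately.

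Put $\Psi_j(h,g)=\prod_{l\in L_j}\psi_{j,l}(h_l,g_l)$. In each argument, $\Psi_j$ is orthogonal to all polynomials of degree less than $k_j$. Define operators between Gaussian $L^2$ spaces by
\[
(\mathsf T_j\varphi)(g)=\bE_h[\varphi(h)\Psi_j(h,g)],\qquad
(\mathsf K_j\varphi)(h)=\bE\big[\varphi(g_j|_{L_j})\ \big|\ h_j|_{L_{j+1}}=h\big].
\]
The pairs $(g_j,h_j)$ for $1\le j<t$ are independent, and therefore
\[
\bE\chi_\alpha=\big\la\Psi_t(\cdot,g_t),\ \mathsf K_{t-1}\mathsf T_{t-1}\cdots\mathsf T_2\mathsf K_1\Psi_1(h_0,\cdot)\big\ra .
\]
The operator $\mathsf T_j$ has norm at most $C^{k_j}$. It annihilates Hermite degrees below $k_j$, and its range is orthogonal to them. The two end functions have norms at most $C^{k_1}$ and $C^{k_t}$.

For two jointly Gaussian standard vectors with cross-covariance of norm at most $\sigma$, conditional expectation preserves Hermite degree and has norm at most $\sigma^i$ on degree $i$~\cite[Ch.~4]{Janson}. For $\mathsf K_j$ the cross-covariance is, up to order, a submatrix of $H$ with at most $k$ block rows and columns. In the product above, $\mathsf K_j$ thus contributes at most $\sigma_k^{\max\{k_j,k_{j+1}\}}$. Finally,
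\[
\sum_{j<t}\max\{k_j,k_{j+1}\}\ge k-\min_jk_j\ge k(1-1/t),
\]
which proves~\eqref{eq:beta}.

\medskip
$(iv)$ \emph{From symbols to entries.}
Fix the coins of an algorithm that reads at most $Q$ entries. Call a query a \emph{discovery} if it is the first to fall in one of the $N$ nonzero blocks of some $V_{2j-1}$. Let $s=\lfloor\gamma'N^{1-1/t}/\log^2N\rfloor$ for a small constant $\gamma'>0$. Abort the algorithm at its $(s+1)$-st discovery, before answering that query.

For fixed permutations, the aborting algorithm is a decision tree on the symbols with at most $s$ queries. For $t\ge2$, \eqref{eq:beta} gives
\[
\binom sk\Lambda^k\beta_k^2\le\Big(\frac{Cs\log N}{k}\Big(\frac{k\log N}{N}\Big)^{1-1/t}\Big)^k\le(C\gamma')^k .
\]
By Lemma~\ref{lem:tree}, for small $\gamma'$ its output under $\bP_\pm$ is within total variation $0.01$ of its output under $\bP_0$. For $t=1$ this is immediate, because $s=0$.

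Under $\bP_0$, condition on the symbols. The times of the first $s+1$ discoveries determine all answers up to the last of them, and hence determine $s+1$ distinct values of the permutations. It follows that
\begin{equation}\label{eq:hit}
\bP_0(\text{abort})\le\binom Q{s+1}(N-s)^{-(s+1)}\le\Big(\frac{\mathrm eQ}{(s+1)(N-s)}\Big)^{s+1}.
\end{equation}
This is at most $0.01$ when $Q\le\gamma N^{2-1/t}/\log^2N$ and $\gamma$ is small. The abort probability under $\bP_\pm$ is then at most $0.02$. So the original algorithm has advantage at most $0.04$ on $\bP_\pm$, and at most $0.06$ on $\mu_\pm$.
\end{proof}

\subsection{Selecting between two instances}

\begin{lemma}\label{lem:lift}
Let $t\ge1$, $\cI^+\equiv_{t-1}\cI^-$ and $\eta>0$. There is $\gamma>0$ such that, for all large $d$, there are distributions $\nu_+,\nu_-$ on instances in dimension $d$ with the following properties. All these instances have the same vectors, whose norms are those in $\cI^\pm$. Under $\nu_\pm$, every moment of every degree is within $\eta$ of the corresponding moment of $\cI^\pm$. Every algorithm reading at most $\gamma d^{2-1/t}/\log^2d$ entries has advantage at most $0.1$.
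\end{lemma}

\begin{proof}
$(i)$ \emph{A common tridiagonal form.}
The vectors $A_wc_i$ with $|w|\le t-1$ have the same Gram matrix in both instances. After padding and rotating, we may assume that both instances lie in $\bR^q$ and that these vectors coincide. The $c_i$ and the spaces $\cK_0,\dots,\cK_{t-1}$ are then common, and $A_i^+=A_i^-$ on $\cK_{t-2}$. Here $\cK_{-1}=\{0\}$.

For $0\le j\le t-2$, let $E_j$ be the orthogonal projection onto $\cK_j\cap\cK_{j-1}^\perp$. Let $E_{t-1}$ project onto $\cK_{t-2}^\perp$. Write $A_i^\pm=\bar A_i\pm\Gamma_i$. The matrices are symmetric and map each Krylov space into the next, so
\begin{equation}\label{eq:tri}
E_j\bar A_iE_k=0\quad\text{if }|j-k|\ge2,\qquad \Gamma_i=E_{t-1}\Gamma_iE_{t-1}.
\end{equation}

$(ii)$ \emph{Folding the product.}
Draw $(V_1,\dots,V_{2t-1})$ from $\mu_\pm$ in Lemma~\ref{lem:chain}, with $N=\lfloor d/(2qb)\rfloor$. On $\bR^{2Nb}$ define
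\[
x=\frac{(\be,\be)}{\sqrt2},\qquad U_j=V_j\oplus V_{2t-j}^\top\quad(1\le j<t),\qquad
J=\begin{pmatrix}0&V_t^\top\\V_t&0\end{pmatrix}.
\]
Let $S_0=I$, $S_j=U_j\cdots U_1$ and $J'=S_{t-1}^\top JS_{t-1}$. The matrix $J'$ is symmetric and orthogonal, and $x^\top J'x=\be^\top V_{2t-1}\cdots V_1\be$.

\medskip
$(iii)$ \emph{The new instance.}
Put $\hat c_i=c_i\otimes x$ and
\[
\hat A_i=\sum_{|j-k|\le1}E_j\bar A_iE_k\otimes S_jS_k^\top+\Gamma_i\otimes J ,
\]
and pad to dimension $d$. Each $S_jS_k^\top$ in the sum is $I$, $U_j$ or $U_k^\top$. An entry of $\hat A_i$ can therefore be computed from $O(t)$ entries of the $V_j$, and Lemma~\ref{lem:chain} bounds the advantage.

The matrix $S=\sum_jE_j\otimes S_j$ is orthogonal and fixes every $\hat c_i$. By~\eqref{eq:tri},
\[
S^\top\hat A_iS=\bar A_i\otimes I+\Gamma_i\otimes J'=A_i^+\otimes\frac{I+J'}2+A_i^-\otimes\frac{I-J'}2 .
\]
The matrices $(I\pm J')/2$ are complementary orthogonal projections, so $0\preceq\hat A_i\preceq I$. Each moment of the new instance equals $\lambda m^++(1-\lambda)m^-$, where $m^\pm$ are the corresponding moments of $\cI^\pm$ and $\lambda=(1+x^\top J'x)/2$. We have $\lambda\ge1-\eta/2$ under $\mu_+$ and $\lambda\le\eta/2$ under $\mu_-$. Since $|m^+-m^-|\le2$, the lemma follows.
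\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
Choose $\cI^+\equiv_{t-1}\cI^-$ and $\zeta>0$ with $|F(\cI^+)-F(\cI^-)|>2\eps+2\zeta$. Choose $T$ with $2\omega_T<\zeta$. By Lemma~\ref{lem:stable} at depth $T$, for small enough $\eta$ every instance drawn from $\nu_\pm$ has value within $\zeta$ of $F(\cI^\pm)$. An estimator with error $\eps$ then yields advantage at least $1/3$. By Lemma~\ref{lem:lift}, it must read more than $\gamma d^{2-1/t}/\log^2d$ entries.
\end{proof}

\section{Matrix functions and symmetric cone games}\label{sec:game}

Theorem~\ref{thm:main} reduces questions about sublinear time to questions about convergence rates. For one matrix, these are questions of polynomial approximation.

\begin{corollary}\label{cor:f}
Let $f$ be continuous on $[0,1]$, and let $\mathcal E_k$ be the error of its best uniform approximation by polynomials of degree at most $k$. If $t\ge1$ and $\mathcal E_{2t}<\eps<\mathcal E_{2t-2}$, then the time and query complexity of estimating $\la c,f(A)c\ra$ within $\eps$, for $0\preceq A\preceq I$ and $c\in\bB$, are both $\widetilde\Theta(d^{2-1/t})$.
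\end{corollary}

\begin{proof}
We show that $\omega_j=\mathcal E_{2j}$ for all $j$, which also proves locality. Replacing $f$ by its best approximation gives $\omega_j\le\mathcal E_{2j}$. Conversely, the alternation theorem provides two finitely supported probability measures on $[0,1]$ that agree on polynomials of degree at most $2j$ and whose integrals of $f$ differ by $2\mathcal E_{2j}$. Each is the spectral measure of a diagonal matrix at a unit vector.
\end{proof}

Taking $f(x)=1/(1+(\kappa-1)x)$ gives the complexity of estimating $c^\top M^{-1}c$ for a dense matrix with $I\preceq M\preceq\kappa I$.

Now consider the SCG of~\cite{ZT} in which one player chooses $x\in\bB\subset\bR^d$ and the other plays in the spectraplex of a product of $n$ second-order cones in $\bR^{d+1}$. Up to a factor $\sqrt2$, its value is
\begin{equation}\label{eq:game}
\min_{x\in\bB}\ \max_{i\in[n]}\ \big(\|G_ix+g_i\|+\la h_i,x\ra+b_i\big).
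\end{equation}
We assume $\|G_i\|,\|g_i\|,\|h_i\|,|b_i|\le1$. Up to a constant factor, this says that the width of the game over $\bB$ is at most one.

\begin{corollary}\label{cor:game}
Fix $n$ and $\eps\in(0,1/5]$. The value~\eqref{eq:game} can be estimated within $\eps$ in time $O(d^{2-1/t}\log^2d)$ for some $t=O(1/\eps)$. Every such estimator reads $\Omega(d^{2-1/q}/\log^2d)$ entries, where $q=\lfloor1/(5\eps)\rfloor$.
\end{corollary}

\begin{proof}
Replacing $G_i$, $g_i$, $h_i$ by $\left(\begin{smallmatrix}0&G_i^\top\\G_i&0\end{smallmatrix}\right)$, $(0,g_i)$, $(h_i,0)$ preserves the value, because the new variables are best set to zero. We may thus assume that the $G_i$ are symmetric. Then~\eqref{eq:game} is a continuous function of an instance with $4n$ matrices and vectors, through
\[
G_i=2A_i-I,\quad g_i=c_i,\quad h_i=c_{n+i},\quad b_i=\la c_{2n+i},c_{3n+i}\ra .
\]
By the minimax theorem, it is the maximum over probability vectors $p$ of
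\[
\min_{x\in\bB}\ \max_{y_1,\dots,y_n\in\bB}\ \sum_ip_i\big(\la y_i,G_ix+g_i\ra+\la h_i,x\ra+b_i\big).
\]
Fix $p$, discard the indices with $p_i=0$, and use the squared norm $\|x\|^2+\sum_ip_i\|y_i\|^2$. The domain has bounded diameter and the saddle operator is $1$-Lipschitz. Hence $k$ extragradient steps from zero give this saddle value within $O(1/k)$~\cite{Nem04}. Each step uses two rounds of products, linear combinations, and radial projections onto $\bB$. The result therefore depends only on the $\equiv_{2k+1}$-class of the instance. The error bound is uniform in $p$, so $\omega_t=O(1/t)$.

For the lower bound, take every $G_i$ to be $B^\pm$ from Lemma~\ref{lem:path}, with $g_i=c^\circ$, $h_i=0$ and $b_i=0$, and symmetrize as above. This gives $\omega_{q-1}\ge1/(4q)>\eps$. Theorem~\ref{thm:main} now proves both claims.
\end{proof}

\section{Smallest intersecting balls}\label{sec:sib}

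In this section, the objects are ellipsoids $\Omega_i=c_i+A_i^{1/2}\bB$ with $A_i\succeq0$, and the number $n\ge2$ of objects may grow. We have entry access to the $A_i$, which are the matrices $\Sigma_i^{-1}$ of~\cite{ZT}. Singular matrices are allowed, and $A_i=0$ gives a point. The optimal radius is $r^*=\min_z\max_i\dist(z,\Omega_i)$.

\begin{problem}[SIB of ellipsoids]\label{prob}
Fix $\eps\in(0,1]$ and $R\ge1$. The input consists of the ellipsoids and a number $D>0$ that bounds the diameter of their union and satisfies $D\le Rr^*$. The \emph{radius problem} asks for $\hat r\in[r^*,(1+\eps)r^*]$. The \emph{ball problem} also asks for a point within distance $\hat r$ of every $\Omega_i$.
\end{problem}

Translate $c_1$ to the origin and divide all lengths by $D$. The input becomes an instance in the sense of Section~\ref{sec:pre}, with $r^*\ge1/R$.

\subsection{Depth of the radius}

For any instance we have $\Omega_i\subset2\bB$. The minimax theorem gives
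\begin{equation}\label{eq:dual}
(r^*)^2=\max_p\phi(p),\qquad \phi(p)=\min_{v_i\in\Omega_i}\sum_ip_i\Big\|v_i-\sum_jp_jv_j\Big\|^2,
\end{equation}
where $p$ ranges over probability vectors. We approximate $\phi(p)$ by the accelerated projected gradient method of~\cite{BT}, whose momentum coefficients are fixed numbers $\theta_k\in[0,1)$. Start from $u_i^{-1}=u_i^0=0$. For $0\le k<t$ and every $i$, including those with $p_i=0$, let
\begin{equation}\label{eq:fista}
\begin{aligned}
y_i^k&=u_i^k+\theta_k(u_i^k-u_i^{k-1}),\qquad a_i^k=c_i+A_i^{1/2}y_i^k,\\
u_i^{k+1}&=\proj_\bB\Big(y_i^k-A_i^{1/2}\Big(a_i^k-\sum_jp_ja_j^k\Big)\Big).
\end{aligned}
\end{equation}
Put $v_i=c_i+A_i^{1/2}u_i^t$, $z(p)=\sum_ip_iv_i$ and $\ell_i(p)=\|v_i-z(p)\|^2$.

\begin{lemma}\label{lem:oracle}
For every instance, every $p$ and every $t\ge1$, the following hold.
\begin{enumerate}
\item[$(i)$] $\dist(z(p),\Omega_i)^2\le\ell_i(p)\le16$ for all $i$, and $\phi(p)\le\sum_ip_i\ell_i(p)\le\phi(p)+4/(t+1)^2$.
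\item[$(ii)$] For fixed $n$, $p$ and $t$, the number $\ell_i(p)$ is an explicit function of the moments of degree at most $2t$. This function is defined and Lipschitz for all arguments in $[-1,1]$.
\item[$(iii)$] If $\hat p$ is the empirical distribution of $m$ independent draws from $p$, then $\bE\max_i|\ell_i(\hat p)-\ell_i(p)|\le C_t/\sqrt m$, where $C_t$ depends only on $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The first claim holds because $v_i\in\Omega_i\subset2\bB$. On the support of $p$, use the inner product $\sum_ip_i\la u_i,u_i'\ra$. As a function of $u$, the objective in~\eqref{eq:dual} is convex with gradient $\big(2A_i^{1/2}(v_i-\sum_jp_jv_j)\big)_i$, which is $2$-Lipschitz. Thus~\eqref{eq:fista} is the method of~\cite{BT} with $L=2$. Its error after $t$ steps is at most $2L\|u^*\|^2/(t+1)^2$, and a minimizer satisfies $\|u^*\|\le1$ in this norm.

\medskip
$(ii)$ By induction, $u_i^k=A_i^{1/2}w_i^k$ for a vector $w_i^k\in\cK_{k-1}$. The projection of a vector $A_i^{1/2}w$ multiplies $w$ by $\max\{1,\la w,A_iw\ra\}^{-1/2}$, and $v_i=c_i+A_iw_i^t\in\cK_t$. So the recursion can be run on the coefficients of formal linear combinations of the generators of $\cK_t$, with inner products supplied by moments. It uses a fixed number of additions, multiplications and evaluations of the bounded Lipschitz function $a\mapsto\max\{1,a\}^{-1/2}$.

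\medskip
$(iii)$ In the run for $p$, the vectors $a_j^k$ and $v_j$ have norm at most $4$. Let $\Delta$ be the largest norm among the $t+1$ vectors $\sum_j(\hat p_j-p_j)a_j^k$ and $\sum_j(\hat p_j-p_j)v_j$. Then $\bE\Delta\le4(t+1)/\sqrt m$. Let $\xi_k$ be the largest distance between corresponding iterates $u_i^{k'}$ of the runs for $p$ and $\hat p$, over all $i$ and $k'\le k$. Projection is $1$-Lipschitz, so $\xi_0=0$ and $\xi_{k+1}\le9\xi_k+\Delta$. Finally, $|\ell_i(\hat p)-\ell_i(p)|\le8(2\xi_t+\Delta)$.
\end{proof}

\begin{corollary}\label{cor:depth}
For every $n\ge2$ the function $F=(r^*)^2$ is local, and
\[
\frac1{32(t+1)^2}\le\omega_t(F)\le\frac2{(t+1)^2}\qquad(t\ge1).
\]
\end{corollary}

\begin{proof}
Continuity is clear. By~\eqref{eq:dual} and Lemma~\ref{lem:oracle}, the number $\sup_p\sum_ip_i\ell_i(p)$ lies in $[F,F+4/(t+1)^2]$ and depends only on the $\equiv_t$-class. This proves the upper bound.

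For the lower bound, apply Lemma~\ref{lem:path} with $q=t+1$. Take $\Omega_1=c^\circ+B^\pm\bB$, so that $A_1=B^\pm(B^\pm)^\top$, and let every other object be the origin. The two instances are $\equiv_t$-equivalent. One has radius $0$ and the other has radius at least $1/(4q)$.
\end{proof}

For fixed $n$, Theorem~\ref{thm:main} therefore gives the exact exponent for additive estimation of $(r^*)^2$ at every nonexceptional accuracy.

\subsection{Many ellipsoids}

The number of moments grows rapidly with $n$, so we cannot estimate all of them. Instead we apply multiplicative weights to~\eqref{eq:dual}. Only scalar weights pass from one iteration to the next, so the iterations do not add to the depth.

\begin{theorem}\label{thm:sib}
Let $t=\lceil3R/\sqrt\eps\rceil$. The radius problem in Problem~\ref{prob} can be solved in time $O(nd^{2-1/t}\log^2n\log^2d)$. The ball problem takes additional time $O(d^2\log n)$. The constants depend only on $\eps$ and $R$.
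\end{theorem}

\begin{proof}
Put $\delta=\eps/R^2$. Then $\delta\le\eps(r^*)^2$ and $4/(t+1)^2\le\delta/2$. Choose a constant $m$ with $C_t/\sqrt m\le\delta/100$.

\medskip
$(i)$ \emph{The algorithm.}
Run multiplicative weights over the $n$ objects for $T=O(\delta^{-2}\log n)$ iterations. In iteration $\tau$, draw $m$ indices from the current distribution $p^\tau$, and let $\hat p^\tau$ be their empirical distribution. For every $i$, compute a gain $\hat\ell_i^\tau\in[0,16]$ within $\delta/10$ of $\ell_i(\hat p^\tau)$. Return the number $\hat r\ge0$ and, if required, the point $\hat z$ given by
\[
\hat r^2=\max_i\frac1T\sum_\tau\hat\ell_i^\tau+\frac\delta{10},\qquad \hat z=\frac1T\sum_\tau z(\hat p^\tau).
\]

$(ii)$ \emph{Running time.}
The number $\ell_i(\hat p^\tau)$ is obtained by running~\eqref{eq:fista} on the $m$ sampled objects and object $i$, with weights $(1/m,\dots,1/m,0)$. By Lemma~\ref{lem:oracle}$(ii)$, it suffices to estimate constantly many moments of degree at most $2t$ to a constant accuracy. Theorem~\ref{thm:moment}, repeated $O(\log n)$ times, makes all $nT$ gains accurate with probability at least $0.9$. This gives the first time bound. Each $z(\hat p^\tau)$ can be computed exactly with $O(mt)$ full products by the $A_i$, which gives the second.

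\medskip
$(iii)$ \emph{Correctness.}
By Lemma~\ref{lem:oracle}$(iii)$ and Markov's inequality, with probability at least $0.9$ we have
\[
\frac1T\sum_\tau\max_i|\ell_i(\hat p^\tau)-\ell_i(p^\tau)|\le\delta/10 .
\]
Assume that this holds and that all gains are accurate. Convexity and Lemma~\ref{lem:oracle}$(i)$ give
\[
\hat r^2\ge\max_i\frac1T\sum_\tau\ell_i(\hat p^\tau)\ge\max_i\dist(\hat z,\Omega_i)^2\ge(r^*)^2 .
\]
For a suitable $T$, multiplicative weights has average regret at most $\delta/10$ against every sequence of gains in $[0,16]$~\cite{AHK}. Hence
\[
\hat r^2\le\frac1T\sum_\tau\sum_ip_i^\tau\hat\ell_i^\tau+\frac{2\delta}{10}
\le\frac1T\sum_\tau\sum_ip_i^\tau\ell_i(p^\tau)+\frac{4\delta}{10}
\le(r^*)^2+\delta\le(1+\eps)(r^*)^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:siblower}
Fix $R\ge6$ and $\eps\in(0,1]$ in Problem~\ref{prob}. The following hold for all $n\ge2$ and all large $d$.
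\begin{enumerate}
\item[$(i)$] If $q=\lfloor R/(21\sqrt\eps)\rfloor\ge1$, then the radius problem requires reading $\Omega(nd^{2-1/q}/\log^2d)$ entries.
\item[$(ii)$] If $\eps\le1/20$, then the ball problem requires reading $\Omega(d^2)$ entries.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ The one-object instances $(B^\pm(B^\pm)^\top;c^\circ)$ are $\equiv_{q-1}$-equivalent. Apply Lemma~\ref{lem:lift} to them in dimension $d-1$, and let $Q=\Omega(d^{2-1/q}/\log^2d)$ be its query bound. The function $\dist(0,\Omega)^2$ is local, by Corollary~\ref{cor:depth} for the two objects $\Omega$ and $\{0\}$. By Lemma~\ref{lem:stable}, for any fixed small $\zeta>0$ we can thus arrange that
\[
\dist(0,\Omega)\le\zeta\ \text{ under }\nu_+,\qquad \dist(0,\Omega)\ge1/(2q)-\zeta\ \text{ under }\nu_- .
\]
Place $n-1$ independent such ellipsoids in $\bR^{d-1}\times\{0\}$, and add the point $he_d$ with $h=6/R\le1$. All objects lie in $\frac32\bB$ and $r^*\ge h/2$, so $D=3$ is admissible.

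If all the ellipsoids come from $\nu_+$, then $2r^*\le h+2\zeta$. If one comes from $\nu_-$, then $(2r^*)^2\ge h^2+(1/(2q)-\zeta)^2$. We have
\[
1+\frac1{4q^2h^2}\ge1+\frac{441}{144}\eps>(1+\eps)^2 ,
\]
so for small $\zeta$ a solution of the radius problem distinguishes the two cases.

Suppose that an algorithm reads at most $(n-1)Q/10$ entries. When all ellipsoids come from $\nu_+$, some position $i$ receives at most $Q/10$ queries in expectation. Given an unknown ellipsoid, put it at position $i$ and draw the others from $\nu_+$. Accept if the algorithm reads at most $Q$ of its entries and reports the smaller radius. This test accepts with probability at least $2/3-1/10$ under $\nu_+$ and at most $1/3$ under $\nu_-$. Its advantage exceeds $0.1$, contradicting Lemma~\ref{lem:lift}.

\medskip
$(ii)$ By padding and by repeating the second object, we may take $d=2N$ and $n=2$. Let $P$ be a uniform signed $N\times N$ permutation matrix, and let $\be=\mathbf1/\sqrt N$. Take
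\[
c_1=0,\quad A_1=\frac12\begin{pmatrix}I&P^\top\\P&I\end{pmatrix},\qquad \Omega_2=\{(\be,0)\}.
\]
Then $\Omega_1$ is the unit ball of the graph $W$ of $P$. The optimal center is $z^*=(3\be,P\be)/4$, and $(r^*)^2=1/8$, so $D=2$ is admissible. The quadratic $\|z-(\be,0)\|^2+\dist(z,W)^2$ has Hessian at least $2I$ and attains its minimum $1/4$ at $z^*$. Any valid center $z=(z_1,z_2)$ therefore satisfies
\[
\|4z_2-P\be\|^2\le16\|z-z^*\|^2\le4(2\eps+\eps^2)\le0.41 .
\]
On the other hand, the counting argument for~\eqref{eq:hit} shows that $N^2/100$ queries discover at most $N/10$ nonzero entries of $P$, with probability $1-o(1)$. Given the transcript and the underlying permutation, the remaining signs are independent and uniform. With probability $1-o(1)$, at least $0.44N$ coordinates of $z_2$ then fail to have the sign of the corresponding coordinate of $P\be$. Each contributes at least $1/N$ to $\|4z_2-P\be\|^2$, so the center is not valid.
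\end{proof}

\section{Discussion}\label{sec:disc}

At a fixed nonexceptional accuracy, the convergence rate of Krylov methods determines the query exponent of every local function. For SIB of ellipsoids, the radius can be approximated without reading most of any matrix, while a center requires $\Omega(d^2)$ entries in the worst case.

Locality cannot be dropped. The matrix $I/2$ has largest eigenvalue $1/2$, and setting one hidden symmetric pair of off-diagonal entries to $1/2$ raises it to $1$. Hence approximating the radius of the smallest \emph{enclosing} ball of a single ellipsoid within a factor below $\sqrt2$ takes $\Omega(d^2)$ queries. The same example rules out a sublinear algorithm for all bounded-width SCGs over the semidefinite cone.

Several questions remain. We have not optimized the dependence of the constants on the accuracy, and the table used for a general local function is obtained nonconstructively. The constant factor between the values of $t$ in Theorems~\ref{thm:sib} and~\ref{thm:siblower} is open. It would also be useful to know the complexity when the ellipsoids are given by inverse covariance matrices, or when the accuracy decreases with the dimension.

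\begin{thebibliography}{99}\small
\bibitem{ZT} Zheng, J., Tan, T.-S.: Approximation algorithms for smallest intersecting balls. arXiv:2406.11369 (2024)
\bibitem{CHW} Clarkson, K.L., Hazan, E., Woodruff, D.P.: Sublinear optimization for machine learning. J. ACM \textbf{59}(5) (2012)
\bibitem{LEBJ} Lanckriet, G.R.G., El Ghaoui, L., Bhattacharyya, C., Jordan, M.I.: A robust minimax approach to classification. J. Mach. Learn. Res. \textbf{3}, 555--582 (2002)
\bibitem{GH} Garber, D., Hazan, E.: Sublinear time algorithms for approximate semidefinite programming. Math. Program. \textbf{158} (2016)
\bibitem{CJST} Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Coordinate methods for matrix games. In: FOCS (2020)
\bibitem{BLLV} Barakat, A., Lin, W., Lazarsfeld, J., Varvitsiotis, A.: Optimistic online learning in symmetric cone games. arXiv:2504.03592 (2025)
\bibitem{LW} Lim, L.-H., Weare, J.: Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. SIAM Rev. \textbf{59}(3) (2017)
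\bibitem{AA} Aaronson, S., Ambainis, A.: Forrelation: a problem that optimally separates quantum from classical computing. In: STOC (2015)
\bibitem{BGGS} Bravyi, S., Gosset, D., Grier, D., Schaeffer, L.: Classical algorithms for Forrelation. arXiv:2102.06963 (2021)
\bibitem{AKO} Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: FOCS (2011)
\bibitem{Tal} Tal, A.: Towards optimal separations between quantum and randomized query complexities. In: FOCS (2020)
\bibitem{SSW} Sherstov, A.A., Storozhenko, A.A., Wu, P.: An optimal separation of randomized and quantum query complexity. In: STOC (2021)
\bibitem{BS} Bansal, N., Sinha, M.: $k$-Forrelation optimally separates quantum and classical query complexity. In: STOC (2021)
\bibitem{GTW} Girish, U., Tal, A., Wu, K.: Fourier growth of parity decision trees. In: CCC (2021)
\bibitem{Nem92} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity \textbf{8}(2) (1992)
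\bibitem{Chewi} Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: FOCS (2023)
\bibitem{KV} Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. In: NeurIPS (2018)
\bibitem{MS} Montanaro, A., Shao, C.: Quantum and classical query complexities of functions of matrices. In: STOC (2024)
\bibitem{Rio} Rio, E.: Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. \textbf{22} (2009)
\bibitem{Janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
\bibitem{Nem04} Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. \textbf{15}(1) (2004)
\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. \textbf{2}(1) (2009)
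\bibitem{AHK} Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. \textbf{8}, 121--164 (2012)
\end{thebibliography}

\end{document}
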